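# Convergence of the GIST Algorithm without the Kurdyka–Łojasiewicz Property: Linear Rates for Almost All Data and Sharp Exceptional Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The General Iterative Shrinkage and Thresholding (GIST) algorithm is a standard solver for sparse learning with non-convex penalties. Gong et al. (2013) proved that its limit points are critical. Later work obtains convergence of the whole sequence by assuming a Kurdyka–Łojasiewicz (KL) inequality or an error bound. In this paper, we remove such assumptions outside an exceptional set of problems whose size we determine. The loss has a locally Lipschitz gradient, the regularizer is only lower semicontinuous, and the line search may be non-monotone. For almost every linear term in the loss, every run that has a limit point converges linearly. The same holds for logistic regression with almost every data matrix and regularization weight. Convergence can fail only on a set of Hausdorff codimension at least one, and an iteration bound $O(\epsilon^{-a})$, $0<a<2$, can fail only on a set of codimension at least $a$. Examples show that these codimensions are optimal. The analysis rests on a convergence criterion that applies to each individual problem and is strictly weaker than the KL property.

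## 1. Introduction

Sparse models are often fitted by minimizing a smooth loss plus a non-convex penalty, such as SCAD, MCP or Capped-$\ell_1$. The GIST algorithm of Gong et al. (2013) does this by proximal gradient steps with a monotone or non-monotone line search. Their main theorem states that every limit point is critical, provided that the loss has a Lipschitz gradient and the penalty is a difference of convex functions. For the monotone search, they also show that a step of length at most $\epsilon$ occurs within $O(\epsilon^{-2})$ iterations. The strongest later result we know is due to Jia and Wang (2027). It allows a locally Lipschitz gradient and a lower semicontinuous penalty, and it gives convergence of the whole sequence if the objective has the KL property at a limit point. A rate further requires a KL exponent, which has to be established separately.

In this paper, we prove convergence and rates without these extra hypotheses. We let the loss depend on a parameter $v\in\mathbb R^q$, for instance a linear term or the data, and we leave the penalty arbitrary. For almost every $v$, each run with a limit point converges linearly, and the iteration complexity on compact sets is $O(\log(1/\epsilon))$. Convergence holds outside a set of dimension at most $q-1$, and complexity $O(\epsilon^{-a})$ holds outside a set of dimension at most $q-a$ (Theorem 2). For a random linear term we give an explicit bound on the expected complexity (Theorem 3). None of the dimension bounds can be lowered, even under the assumptions of Gong et al. (Theorem 4). The key step is to count iterations by covering the objective values of nearly stationary points. This also gives a convergence theorem for individual problems that contains the KL convergence theorem (Theorem 1).

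## 2. The GIST Algorithm and Its Convergence

### 2.1. General Problems

Let $V\subset\mathbb R^q$ be open, with $q\ge d$. For $v\in V$ we study
$$\min_{w\in\mathbb R^d}\ \{f_v(w)=l_v(w)+r(w)\}.\tag{1}$$
When $v$ is fixed we write $f$ and $l$. The following assumptions are in force throughout.

- **B1.** Each $l_v$ is differentiable, and $g(w,v)=\nabla l_v(w)$ is locally Lipschitz on $\mathbb R^d\times V$. The Jacobian $D_vg$ exists and is continuous.
- **B2.** $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous.
- **B3.** Either each $\nabla l_v$ is globally Lipschitz, or $r+\frac{t_0}{2}\|\cdot\|^2$ is bounded below for some $t_0\in[0,t_{\min})$. Here $t_{\min}$ is the constant in Algorithm 1.

We call $w$ *regular* for $v$ if $D_vg(w,v)$ has rank $d$. This condition concerns only the way the parameter enters the loss. We write $\mathbb B(w,R)$ for a closed ball and $\mathcal H^b$ for $b$-dimensional Hausdorff measure. Dimension always means Hausdorff dimension.

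**Remark 1.** For $T>0$, let $\Gamma_T$ be the set of pairs $(w,u)$ with $r(w)<\infty$ and
$$r(z)\ge r(w)+\langle u,z-w\rangle-\tfrac T2\|z-w\|^2\qquad\forall z\in\mathbb R^d.\tag{2}$$
We call $w^\star$ *stationary* if $(w^\star,-\nabla l(w^\star))\in\Gamma_T$ for some $T$. If $r=r_1-r_2$ with $r_1,r_2$ finite and convex, a stationary point is critical in the sense of Gong et al. Indeed, for every $s\in\partial r_2(w^\star)$, the vector $s-\nabla l(w^\star)$ is a proximal subgradient of $r_1$, and hence lies in $\partial r_1(w^\star)$.

### 2.2. Some Examples

Gong et al. assume that $\nabla l$ is globally Lipschitz (**A1**), that $r$ is a continuous difference of convex functions (**A2**), and that $f$ is bounded below (**A3**). To obtain a limit point they add coercivity (**A4**). Any problem satisfying A1–A3 is the member $v=0$ of its family of *tilts* $l_v=l-\langle v,\cdot\rangle$, and this family satisfies B1–B3.

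Table 1 also lists families in which the parameter is the data, so that nothing is added to the objective. The last column is verified in the Appendix.

*Table 1. Families satisfying B1. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^T$.*

| Family | $l_v(w)$ | $v$ | Regular points |
|---|---|---|---|
| Tilts | $l(w)-\langle v,w\rangle$ | $v\in\mathbb R^d$ | all |
| Least squares, $\operatorname{rank}X=d$ | $\frac1{2n}\lVert Xw-y\rVert^2$ | $y$ | all |
| Least squares | $\frac1{2n}\lVert Xw-y\rVert^2$ | $(X,y)$ | at least those with $Xw\ne y$ |
| Logistic, fixed $y_i=\pm1$ | $\frac1{n\lambda}\sum_i\log(1+e^{-y_ix_i^Tw})$ | $(X,\lambda)$, $\lambda>0$ | all |

### 2.3. Algorithm

**Algorithm 1 (GIST; Gong et al., 2013).** Fix $\eta>1$, $\sigma\in(0,1)$, $0<t_{\min}<t_{\max}$, an integer $m\ge1$, and $w^{(0)}$ with $r(w^{(0)})<\infty$. For $k=0,1,\dots$:

1. Pick $t\in[t_{\min},t_{\max}]$ and put $M_k=\max\{f(w^{(i)}):\max(0,k-m+1)\le i\le k\}$.
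2. Compute a trial point
$$z\in\arg\min_w\ \langle\nabla l(w^{(k)}),w-w^{(k)}\rangle+\tfrac t2\|w-w^{(k)}\|^2+r(w).\tag{3}$$
3. If
$$f(z)\le M_k-\tfrac{\sigma t}2\|z-w^{(k)}\|^2,\tag{4}$$
set $w^{(k+1)}=z$ and $t^{(k)}=t$. Otherwise replace $t$ by $\eta t$ and return to Step 2.

#### 2.3.1. Step Size Initialization and Line Search Criterion

A *run* is any infinite sequence that Algorithm 1 can produce. Thus we allow every choice of minimizer in (3) and every initialization of $t$, including the Barzilai–Borwein rule clipped to $[t_{\min},t_{\max}]$. The second alternative in B3 makes (3) solvable. Under the first, solvability is presupposed, as it is by Gong et al. The line search is monotone when $m=1$.

By (4), $M_k$ is non-increasing. We put
$$c=\frac{\sigma t_{\min}}2,\qquad s_k=\|w^{(k+1)}-w^{(k)}\|,\qquad \delta_k=\sqrt{\frac{M_k-M_{k+m}}c},$$
and we choose $\kappa(k)\in\{k+1,\dots,k+m\}$ with $f(w^{(\kappa(k))})=M_{k+m}$. The *iteration complexity* on a compact set $C$ is
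$$K(v,C,\epsilon)=\sup\ \#\{k:s_k>\epsilon\},$$
where the supremum is over all runs for $f_v$ that stay in $C$.

#### 2.3.2. Convergence Analysis

For given $v$, $T$ and $\Omega\subset\mathbb R^d$, define the set of nearly stationary points
$$S(\Omega,\epsilon)=\{w\in\Omega:\ \|\nabla l(w)+u\|\le2T\epsilon\text{ for some }u\text{ with }(w,u)\in\Gamma_T\}.$$
We measure it in two ways.

- $N(\Omega,\epsilon)$ is the least number of closed intervals of length $T\epsilon^2$ that cover $f(S(\Omega,\epsilon))$.
- $P(\Omega,\epsilon)$ is the largest number of points of $S(\Omega,\epsilon)$ whose mutual distances exceed $\epsilon$.

Our first lemma collects the properties of the line search. The bound on $t^{(i)}$ follows Gong et al., and the estimate $s_k\le A\delta_k$ is due to Jia and Wang (2027, Proposition 5.1). We include a proof because we need constants that are uniform over all runs.

**Lemma 1.** *Fix $v$ and $R>0$. There is a Lipschitz constant $\beta$ of $\nabla l$ on $\mathbb B(0,R)$ with the following property. Put*
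$$T_0=\max\Big\{t_{\max},\frac{\eta\beta}{1-\sigma}\Big\},\qquad A=\Big(1+\frac{\beta}{2c}\Big)^{(m-1)/2}.$$
*For every $T\ge T_0$, every run and every $k$ with $\|w^{(k)}\|\le R$:*

*(i) $w^{(i+1)}\in S(\mathbb R^d,s_i)$ for $k\le i<k+m$;*

*(ii) $s_i\le A\delta_k$ for $k\le i<\kappa(k)$, and $w^{(\kappa(k))}\in S(\mathbb R^d,\delta_k)$.*

*If $\nabla l$ is globally Lipschitz, $\beta$ can be its global constant.*

**Proof.** Under the first alternative in B3, take the global constant. Under the second, let $z$ be a trial point computed from $w\in\mathbb B(0,R)$. Compare $z$ in (3) with a fixed point of $\operatorname{dom}r$ and divide by $t\ge t_{\min}$. This gives
$$\tfrac12\|z-w\|^2-\tfrac{t_0}{2t_{\min}}\|z\|^2\le C_R(1+\|z\|),$$
with $C_R$ independent of $w$ and $t$. So these trial points lie in a fixed ball. Repeating the argument $m$ times, we find a ball, independent of the run and of $k$, that contains $\mathbb B(0,R)$ and all trial points of iterations $k,\dots,k+m-1$. Let $\beta$ be a Lipschitz constant of $\nabla l$ on it.

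Let $k\le i<k+m$. Comparing a trial point $z$ with $w^{(i)}$ in (3) and using the descent lemma, we get
$$f(z)\le f(w^{(i)})-\tfrac{t-\beta}2\|z-w^{(i)}\|^2.\tag{5}$$
Hence (4) holds once $t\ge\beta/(1-\sigma)$, and so $t^{(i)}\le T_0$. Put $u=-\nabla l(w^{(i)})-t^{(i)}(w^{(i+1)}-w^{(i)})$. Expanding the square in (3) around $w^{(i+1)}$ shows that $(w^{(i+1)},u)\in\Gamma_{t^{(i)}}\subset\Gamma_T$. Moreover, $\|\nabla l(w^{(i+1)})+u\|\le(\beta+t^{(i)})s_i\le2Ts_i$. This proves (i).

Put $e_i=M_k-f(w^{(i)})$. By (4), $cs_i^2\le e_{i+1}$. By (5),
$$e_i\le e_{i+1}+\tfrac\beta2s_i^2\le\big(1+\tfrac\beta{2c}\big)e_{i+1}.$$
Since $e_{\kappa(k)}=c\delta_k^2$, backward induction gives $s_i^2\le(1+\frac\beta{2c})^{\kappa(k)-1-i}\delta_k^2$ for $k\le i<\kappa(k)$. In particular $s_{\kappa(k)-1}\le\delta_k$. Together with (i), this proves (ii). ∎

Next, we show that $f$ varies little between nearby nearly stationary points, although $r$ may be discontinuous.

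**Lemma 2.** *Let $\Omega$ be bounded and let $\nabla l$ be $T$-Lipschitz on its convex hull. For $w,\tilde w\in S(\Omega,\epsilon)$,*
$$|f(w)-f(\tilde w)|\le2T\epsilon\|w-\tilde w\|+T\|w-\tilde w\|^2.\tag{6}$$
*Consequently, $N(\Omega,\epsilon)\le6P(\Omega,\epsilon)<\infty$ for $\epsilon>0$.*

**Proof.** Add (2), with $z=\tilde w$, to the inequality $l(\tilde w)\ge l(w)+\langle\nabla l(w),\tilde w-w\rangle-\frac T2\|\tilde w-w\|^2$. Exchanging the two points gives (6). Now take a family attaining $P(\Omega,\epsilon)$. Every point of $S(\Omega,\epsilon)$ is within $\epsilon$ of a member, so its value is within $3T\epsilon^2$ of that member's value. ∎

The following counting lemma replaces the KL inequality in our analysis.

**Lemma 3.** *In the setting of Lemma 1, for any run, any $\Omega$ and any $\epsilon>0$,*
$$\#\{k:\|w^{(k)}\|\le R,\ w^{(\kappa(k))}\in\Omega,\ \epsilon/2<\delta_k\le\epsilon\}\le m\big(1+\tfrac{4T}c\big)N(\Omega,\epsilon).\tag{7}$$
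*Moreover, for compact $C\subset\mathbb B(0,R)$,*
$$K(v,C,\epsilon)\le m\big(1+\tfrac{12T}c\big)+m\big(1+\tfrac{4T}c\big)\sum_{j\ge0:\ 2^j<AR/\epsilon}N(C,2^{-j}R).\tag{8}$$

**Proof.** Let $k<k'$ be congruent modulo $m$. Then $M_{k+m}\ge M_{k'}$, so
$$f(w^{(\kappa(k))})-f(w^{(\kappa(k'))})\ge M_{k'}-M_{k'+m}=c\delta_{k'}^2.\tag{9}$$
For the indices counted in (7), Lemma 1(ii) gives $w^{(\kappa(k))}\in S(\Omega,\epsilon)$. Within one residue class, the values of these points are more than $c\epsilon^2/4$ apart. An interval of length $T\epsilon^2$ contains at most $1+4T/c$ such values. This proves (7).

Now let the run stay in $C$. If $s_k>\epsilon$, then $\delta_k>\epsilon/A$. We count the indices with $\epsilon/A<\delta_k\le R$ by applying (7) at the scales $2^{-j}R$. For the remaining indices, Lemma 1(i) gives $w^{(\kappa(k))}\in S(C,2R)$. By (6), the values of these points lie in an interval of length $12TR^2$. By (9), each residue class therefore has at most $1+12T/c$ indices with $\delta_k>R$. ∎

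Based on these lemmas, we obtain a convergence theorem for an individual problem. It does not use the dependence on $v$.

**Theorem 1.** *Let $w^\star$ be a limit point of a run. Then $w^\star$ is stationary and $M_k\downarrow f(w^\star)$. Put*
$$\Omega_\rho=\{w:\|w-w^\star\|<\rho,\ f(w^\star)\le f(w)<f(w^\star)+\rho\}.$$
*Suppose that for every sufficiently large integer $T$ there is $\rho>0$ with*
$$\sum_{j\ge0}2^{-j}N(\Omega_\rho,2^{-j})<\infty.\tag{10}$$
*Then $\sum_ks_k<\infty$ and $w^{(k)}\to w^\star$.*

**Proof.** Apply Lemma 1 with $R=\|w^\star\|+1$ and a large integer $T\ge T_0$. Lower semicontinuity gives $M_\infty:=\lim M_k\ge f(w^\star)>-\infty$, so $\delta_k\to0$.

Take a subsequence with $w^{(k)}\to w^\star$. Along it, $\|w^{(\kappa(k))}-w^{(k)}\|\le mA\delta_k\to0$, and there are $u_k\to-\nabla l(w^\star)$ with $(w^{(\kappa(k))},u_k)\in\Gamma_T$. Passing to the limit in (2) yields
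$$r(z)\ge M_\infty-l(w^\star)-\langle\nabla l(w^\star),z-w^\star\rangle-\tfrac T2\|z-w^\star\|^2\qquad\forall z.$$
The choice $z=w^\star$ shows that $M_\infty=f(w^\star)$. The inequality then says that $(w^\star,-\nabla l(w^\star))\in\Gamma_T$.

Assume (10), where we may take $\rho\le1$. Let $I=\{k:\|w^{(k)}-w^\star\|<\rho/2\}$. For all large $k\in I$ we have $\delta_k\le1$ and $w^{(\kappa(k))}\in\Omega_\rho$. By (7) and (10), $\sum_{k\in I}\delta_k<\infty$, and hence $\sum_{k\in I}s_k<\infty$. Choose $k_1$ with $\|w^{(k_1)}-w^\star\|<\rho/4$ and $\sum_{k\in I,\,k\ge k_1}s_k<\rho/4$. By induction, every $k\ge k_1$ belongs to $I$. Thus the run has finite length, and its limit is $w^\star$. ∎

To estimate $N$, we use the parametrization of Minty (1962). Let $(\Delta w,\Delta u)$ be the difference of two elements of $\Gamma_T$. Adding their inequalities (2) gives $\langle\Delta u,\Delta w\rangle\ge-T\|\Delta w\|^2$. With $p=w+u/(2T)$, it follows that $\|\Delta p\|^2\ge\|\Delta u\|^2/(4T^2)$. Therefore
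$$\|\Delta u\|\le2T\|\Delta p\|,\qquad\|\Delta w\|\le2\|\Delta p\|.\tag{11}$$
So on $\Gamma_T$ both $w$ and $u$ are Lipschitz functions of $p$, however irregular $r$ is. By Kirszbraun's theorem, they extend to maps $\hat w,\hat u$ on $\mathbb R^d$ with the same Lipschitz constants.

**Lemma 4.** *Let $w_0$ be regular for $v_0$. There are an open ball $W\ni w_0$, an open set $U\ni v_0$ and a splitting of coordinates $v=(v',v'')\in\mathbb R^d\times\mathbb R^{q-d}$ with the following property. For every $T>0$ there are a Lipschitz map $\Psi:\mathbb R^q\to\mathbb R^q$, a finite Borel measure $\mu$ on $\mathbb R^q$ and a constant $L$ such that, for all $v\in U$,*
$$\big\|\Psi\big(w+\tfrac u{2T},v''\big)-v\big\|\le L\|g(w,v)+u\|\qquad\text{if }(w,u)\in\Gamma_T,\ w\in W,\tag{12}$$
$$P(W,\epsilon)\le L\epsilon^{-q}\mu(\mathbb B(v,L\epsilon))\qquad\text{if }0<\epsilon\le1.\tag{13}$$

**Proof.** Choose the splitting so that $J=D_{v'}g(w_0,v_0)$ is invertible, and let $2\omega$ be its least singular value. Take $W$ and a product of balls $U$, relatively compact in $V$, so that $\|D_{v'}g-J\|\le\omega$ on $W\times U$. On this set,
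$$\|g(w,v',v'')-g(w,\tilde v',v'')\|\ge\omega\|v'-\tilde v'\|.$$
Since $g$ is Lipschitz there, it follows that $v$ is a Lipschitz function of $(w,g(w,v),v'')$. Extend this function to a Lipschitz map $\Phi$ on the whole space, and define
$$\Psi(p,v'')=\Phi(\hat w(p),-\hat u(p),v'').$$
The left side of (12) equals $\|\Phi(w,-u,v'')-\Phi(w,g(w,v),v'')\|$, so (12) holds.

Take points $w_i\in S(W,\epsilon)$ with mutual distances above $\epsilon$, and associated vectors $u_i$. By (11), the balls in $\mathbb R^q$ of radius $\epsilon/4$ centered at $(w_i+u_i/(2T),v'')$ are disjoint. They lie in a ball $Q$ that does not depend on $v\in U$ or $\epsilon\le1$. By (12), $\Psi$ maps them into $\mathbb B(v,L\epsilon)$, after enlarging $L$. Define $\mu(E)=\operatorname{vol}(Q\cap\Psi^{-1}(E))$. Comparing volumes and enlarging $L$ again gives (13). ∎

We also need two classical facts.

- **(F1)** If $\Psi:\mathbb R^q\to\mathbb R^q$ is Lipschitz, then for almost every $v$ it is differentiable, with invertible derivative, at every point of $\Psi^{-1}(v)$. This follows from Rademacher's theorem and the area formula (Federer, 1969, 3.1.6 and 3.2.3).
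- **(F2)** If $\mu$ is a finite Borel measure on $\mathbb R^q$ and $0\le b\le q$, then $\sup_{\rho>0}\rho^{-b}\mu(\mathbb B(v,\rho))<\infty$ for $\mathcal H^b$-almost every $v$ (Mattila, 1995, Theorem 6.9).

We now present the main result. Recall that every point is regular in the case of tilts.

**Theorem 2.** *For $0\le a\le\min(2,q)$ there are sets $E_a\subset V$ with $\mathcal H^{q-a}(E_a)=0$, depending only on the family (1), such that the following hold for all constants of Algorithm 1 compatible with B3.*

*(a) Let $v\notin E_0$. Every run with a regular limit point $w^\star$ converges R-linearly to the stationary point $w^\star$. More precisely, for some $\gamma\in(0,1)$,*
$$\|w^{(k)}-w^\star\|+|f(w^{(k)})-f(w^\star)|=O(\gamma^k).$$

*(b) Let $v$ lie outside $\bigcap_{0<a<1}E_a$, a set of dimension at most $q-1$. Every run with a regular limit point has finite length and converges to that point.*

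*(c) Let $C$ be a compact set of points that are regular for $v$. As $\epsilon\to0$,*
$$K(v,C,\epsilon)=\begin{cases}O(\log(1/\epsilon))&\text{if }v\notin E_0,\\ O(\epsilon^{-a})&\text{if }v\notin E_a,\ a>0.\end{cases}$$

**Proof.** Cover the regular pairs $(w,v)$ by countably many sets $W\times U$ from Lemma 4. Letting $T$ range over the positive integers gives countably many maps $\Psi$ and measures $\mu$. Let $E_a$ be the union of their exceptional sets in (F2), with $b=q-a$. Add the exceptional sets in (F1) to $E_0$. Then $\mathcal H^{q-a}(E_a)=0$. By Lemma 2 and (13), for $v\in U\setminus E_a$ and every sufficiently large integer $T$,
$$\sup_{0<\epsilon\le1}\epsilon^aN(W,\epsilon)<\infty.\tag{14}$$

For (b), choose $W\times U$ containing $(w^\star,v)$, where $w^\star$ is the limit point. When $a<1$, (14) implies (10), and Theorem 1 applies.

For (c), cover $C\times\{v\}$ by finitely many sets $W\times U$. Since $N$ is subadditive in its first argument, (14) holds with $C$ in place of $W$. Insert this into (8). The finitely many terms with $2^{-j}R>1$ are finite by Lemma 2. The other terms sum to $O(\log(1/\epsilon))$ if $a=0$, and to $O(\epsilon^{-a})$ if $a>0$.

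For (a), the argument for (b) with $a=0$ gives $w^{(k)}\to w^\star$. Fix $W\times U\ni(w^\star,v)$ and a large integer $T$. Put $u^\star=-\nabla l(w^\star)$, so that $(w^\star,u^\star)\in\Gamma_T$. For large $k$, Lemma 1 provides $(w^{(\kappa(k))},u_k)\in\Gamma_T$ with $\|\nabla l(w^{(\kappa(k))})+u_k\|\le2T\delta_k$. Then
$$x_k:=\big(w^{(\kappa(k))}+\tfrac{u_k}{2T},v''\big)\ \longrightarrow\ x^\star:=\big(w^\star+\tfrac{u^\star}{2T},v''\big).$$
By (12), $\Psi(x^\star)=v$ and $\|\Psi(x_k)-v\|=O(\delta_k)$. Since $v\notin E_0$, the derivative of $\Psi$ at $x^\star$ exists and is invertible. Hence $\|x_k-x^\star\|=O(\delta_k)$, and (11) gives $\|w^{(\kappa(k))}-w^\star\|=O(\delta_k)$. By (6), there is $C_1$ such that for large $k$,
$$M_{k+m}-f(w^\star)\le C_1c\delta_k^2=C_1(M_k-M_{k+m}).$$
Equivalently,
$$M_{k+m}-f(w^\star)\le\tfrac{C_1}{1+C_1}\big(M_k-f(w^\star)\big).$$
So $\delta_k$ decays geometrically, and so do $s_k\le A\delta_k$ and $\|w^{(k)}-w^\star\|\le\sum_{i\ge k}s_i$. Finally, $w^{(k)}\in S(\mathbb R^d,s_{k-1})$ for large $k$, and (6) gives the rate for the values. ∎

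**Corollary 1.** *In each of the following cases, every run either satisfies $\|w^{(k)}\|\to\infty$ or converges R-linearly to a stationary point.*

*(i) Almost every tilt of any problem satisfying A1–A3.*

*(ii) Logistic regression with any labels and penalty $\lambda r$, for any proper lower semicontinuous $r$ and almost every $(X,\lambda)$.*

*(iii) Least squares with any $X$ of rank $d$ and any proper lower semicontinuous penalty, for almost every $y$.*

**Proof.** Apply Theorem 2(a) and Table 1. In (ii), dividing the objective, $t_{\min}$ and $t_{\max}$ by $\lambda$ leaves the runs unchanged, and $E_0$ does not depend on $t_{\min}$ or $t_{\max}$. ∎

For tilts, the logarithmic complexity has an explicit form that is uniform over all regularizers.

**Theorem 3.** *Let $l_v=l-\langle v,\cdot\rangle$, where $\nabla l$ is globally $\beta$-Lipschitz. Let $T=T_0$ and $A$ be as in Lemma 1, and let $v$ be uniformly distributed on $\mathbb B(0,\tau)$. For $0<\epsilon\le R$, the complexity $K(v,\mathbb B(0,R),\epsilon)$ is bounded by a random variable with expectation at most*
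$$\frac{54\,mT}{\sigma t_{\min}}\Big(3+\frac{24TR}\tau\Big)^d\Big(2+\log_2\frac{AR}\epsilon\Big).$$

**Proof.** For $(w,u)\in\Gamma_T$, put $G=\nabla l(w)+u$, with $l$ the untilted loss. Then $\langle\Delta G,\Delta w\rangle\ge-2T\|\Delta w\|^2$. As in (11), $G$ is a $4T$-Lipschitz function of $p=w+G/(4T)$, and $\|\Delta w\|\le2\|\Delta p\|$. Extend $G$ to $\mathbb R^d$ with the same constant.

Let $0<\rho\le R$. Points of $S(\mathbb B(0,R),\rho)$ with mutual distances above $\rho$ give disjoint balls of radius $\rho/4$ in the variable $p$. These balls lie in $Q=\mathbb B(0,2R+\tau/(4T))$, and $\|G(p)-v\|\le3T\rho$ on them. Thus
$$P(\mathbb B(0,R),\rho)\le\frac{\operatorname{vol}\{p\in Q:\|G(p)-v\|\le3T\rho\}}{\operatorname{vol}\mathbb B(0,\rho/4)}.$$
By Fubini's theorem, the right side has expectation at most
$$\Big(\frac4\rho\Big)^d\Big(2R+\frac\tau{4T}\Big)^d\Big(\frac{3T\rho}\tau\Big)^d=\Big(3+\frac{24TR}\tau\Big)^d.$$
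Now use $N\le6P$ in (8). The sum has at most $1+\log_2(AR/\epsilon)$ terms. The claim follows from $1+4T/c\le9T/(\sigma t_{\min})$ and $1+12T/c\le25T/(\sigma t_{\min})$. ∎

#### 2.3.3. Discussions

**The KL property implies (10).** This property provides $\rho>0$ and a continuous concave $\varphi$ on $[0,\rho]$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\rho)$, such that
$$\varphi'(f(w)-f(w^\star))\operatorname{dist}(0,\partial f(w))\ge1$$
for all $w\in\Omega_\rho$ with $f(w)>f(w^\star)$. Here $\partial f$ is the limiting subdifferential. Let $h(\epsilon)$ be the length of the interval $\{x\in(0,\rho):2T\epsilon\varphi'(x)\ge1\}$. Then $0\le f-f(w^\star)\le h(\epsilon)$ on $S(\Omega_\rho,\epsilon)$, so $N(\Omega_\rho,\epsilon)\le1+h(\epsilon)/(T\epsilon^2)$. The series (10) is therefore at most
$$2+\frac1T\int_0^\rho\sum_{j\ge0:\ 2^j\le2T\varphi'(x)}2^j\,dx\le2+4\varphi(\rho).$$
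Hence Theorem 1 contains whole-sequence convergence under the KL property.

**The KL property of $f_v$ can fail for every $v$.** Let $d=1$ and $l(w)=w^2/2$, and let $r$ be bounded, continuous and nowhere differentiable. Each tilt $f_v$ is monotone on no interval, so its local minimizers are dense. A stationary point $w^\star$ is not a local maximizer, since otherwise (2) would make $f_v$ differentiable there. So every $\Omega_\rho$ contains a local minimizer with value above $f_v(w^\star)$. The KL property thus fails at every stationary point of every tilt. Nevertheless, for almost every $v$, condition (10) holds and every run converges linearly.

**Rates.** A bound $K=O(\epsilon^{-a})$ gives $\min_{k\le n}s_k^2=O(n^{-2/a})$ for runs in $C$. The rate of Gong et al. is the endpoint $a=2$. Their constant does not depend on $d$, whereas the constant in Theorem 3 is exponential in $d$. That theorem improves the dependence on $\epsilon$ in a fixed dimension.

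## 3. Related Work

The line search (4) goes back to Grippo et al. (1986) and Wright et al. (2009). Stationarity of limit points under weak smoothness assumptions was studied by Kanzow and Mehlitz (2022) and De Marchi (2023). Stationarity of the proximal type (2) appears in Themelis et al. (2018), Pauwels (2024), and Olikier and Waldspurger (2024). We claim no novelty for the stationarity assertion of Theorem 1.

Whole-sequence convergence under the KL property was proved for monotone methods by Attouch et al. (2013) and for averaged line searches by Kanzow and Lehmann (2024), among others. For the rule (4), see Qian et al. (2025) and Jia and Wang (2027). Li and Pong (2018) compute KL exponents for several structured models. The last step in the proof of Theorem 2(a) is an error bound argument in the manner of Luo and Tseng (1993). In our setting the error bound is proved rather than assumed.

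Drusvyatskiy et al. (2016) showed that generic tilts of a *semi-algebraic* function have strongly regular critical points. Davis and Drusvyatskiy (2022) used such genericity to analyze proximal methods for weakly convex semi-algebraic problems. Drusvyatskiy et al. also observe that, without semi-algebraicity, strong regularity can fail for every tilt. Our argument needs only an invertible derivative at a single point. For monotone operators, almost-everywhere differentiability of this kind is Mignot's theorem (1976).

The closest work in technique is that of Drusvyatskiy and Lewis (2011). They use Minty's parametrization to prove generic strict complementarity for lower-$C^2$ functions. We can treat arbitrary $r$ because the algorithm locally meets only the part $\Gamma_T$ of the subdifferential graph. Covering numbers of near-critical values were studied for smooth maps by Yomdin (1983). Lemma 3 turns such numbers into iteration counts. Cortild and Cartis (2026) obtain a logarithmic smoothed complexity for gradient descent on convex functions, using a random quadratic term that creates strong convexity. Theorem 3 concerns non-convex, non-smooth objectives and a linear term.

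Individual non-convergent gradient trajectories are well known (see Absil et al., 2005). Below we need non-convergence for a large set of tilts of one function. Our complexity example borrows from Whitney (1935) the idea of a function that varies along a fractal arc.

## 4. Sharpness

### 4.1. Setup

We now test Theorem 2 on families of tilts, so that $q=d$. We use three ingredients.

First, let $Z$ be the set of numbers $\sum_{n\ge1}b_n2^{-n}$ with $b_n\in\{0,1\}$ and $b_n=1$ whenever $n$ is a perfect square. This set is Lebesgue null. Choosing the free digits by fair coin tosses gives a non-atomic probability measure $\nu$ on $Z$. Dyadic intervals of length $2^{-n}$ have measure at most $2^{-n+\sqrt n}$. By the mass distribution principle, every set of positive $\nu$-measure has dimension one.

For a square $n$ and admissible digits $b_1,\dots,b_{n-1}$, put $y_I=\sum_{i<n}b_i2^{-i}$ and call $I=(y_I,y_I+2^{-n})$ a *gap*. The gaps are pairwise disjoint and miss $Z$. For every $\xi\in Z$ and every square $n$, the digits of $\xi$ determine a gap of length $2^{-n}$ with
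$$y_I+|I|\le\xi\le y_I+2|I|.\tag{15}$$

Second, the distribution function of a non-atomic singular measure has derivative $+\infty$ almost everywhere with respect to that measure. This is de la Vallée Poussin's theorem (Saks, 1937, Chapter IV).

Third, for each $\alpha\in(1/2,1)$ there are $c_0\in(0,1]$ and a von Koch type curve $\Lambda:[0,1]\to\mathbb R^2$ with $\Lambda(0)=0$ and
$$c_0|x-x'|^\alpha\le\|\Lambda(x)-\Lambda(x')\|\le|x-x'|^\alpha\tag{16}$$
for all $x,x'$ (Assouad, 1983).

### 4.2. Examples and Analysis

**Theorem 4.** *Let $d\ge2$ and fix the constants of Algorithm 1. Each of the following occurs for some problem all of whose tilts satisfy A1–A4.*

*(a) For a set of tilts of dimension $d$, and for almost every starting point, no run converges R-linearly.*

*(b) For a set of tilts of dimension $d-1$, and for a non-empty open set of starting points, no run converges.*

*(c) Given $0<a<2$ and $b<d-a$, there is a compact set $C$ such that $\limsup_{\epsilon\to0}\epsilon^aK(v,C,\epsilon)=\infty$ for a set of tilts of dimension greater than $b$.*

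**Proof of (a).** The function $F(y)=y+\nu((-\infty,y])$ is an increasing homeomorphism of $\mathbb R$ with a $1$-Lipschitz inverse. Write $w=(x,w')$, take $r=0$, and put
$$l(w)=\frac{t_{\min}}2\Big(\int_0^xF^{-1}(y)\,dy+\frac12\|w'\|^2\Big).$$
The tilts with $v_1=t_{\min}\xi/2$ and $F'(\xi)=+\infty$ form a set of dimension $d$. For such a tilt, the first coordinate of the only stationary point is $x^\star=F(\xi)$, and $(F^{-1})'(x^\star)=0$. If $x_0\ne x^\star$, the first coordinates of a run satisfy
$$x_{k+1}-x^\star=(1-\gamma_k)(x_k-x^\star),\qquad\gamma_k=\frac{t_{\min}}{2t^{(k)}}\cdot\frac{F^{-1}(x_k)-\xi}{x_k-x^\star}\in[0,\tfrac12].$$
If the run converges, then $\gamma_k\to0$. Hence $|x_k-x^\star|^{1/k}\to1$. ∎

**Proof of (b).** Let $\psi_0$ be the difference of two non-negative smooth bumps with disjoint compact supports in $(0,1)$, with $\psi_0(1/3)=4$ and $\psi_0(2/3)=-4$. Put $\psi(y)=|I|^2\psi_0((y-y_I)/|I|)$ on each gap $I$, and $\psi=0$ elsewhere. The rescaled bumps have disjoint supports and uniformly bounded second derivatives. So $\psi$ and $|\psi|$ have bounded Lipschitz derivatives. Define
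$$l_0(x,y)=\tfrac12y^2+|\psi(y)|-\psi(y)\sin x+[|x|-2]_+^2,$$
where $[\cdot]_+$ is the positive part. Let $L>\sup|\psi|$ be a Lipschitz constant of $\nabla l_0$. For $w=(x,y,w')$, take $r=0$ and $l=\frac{t_{\min}}L(l_0+\frac12\|w'\|^2)$. The tilts $v=\frac{t_{\min}}L(0,\xi,v')$ with $\xi\in Z$ and $v'\in\mathbb R^{d-2}$ form a set of dimension $d-1$.

The coordinates $(x_k,y_k)$ follow gradient descent on $F=l_0-\xi y+\xi^2/2$, with steps $\gamma_k\le1/L$. Hence $F$ is non-increasing along the whole polygonal path through these points. Start with $|x_0|<\pi/2$ and $y_0<0$. The update
$$x_{k+1}=x_k+\gamma_k\psi(y_k)\cos x_k$$
preserves $|x_k|<\pi/2$, because $\cos x\le\pi/2-|x|$ on this interval.

Suppose that $(x_k,y_k)\to(x^\star,y^\star)$. Then $\nabla F(x^\star,y^\star)=0$ by Theorem 1. If $\psi(y^\star)\ne0$, then $\cos x^\star=0$. Since $x_k$ eventually moves in the direction of the sign of $\psi(y^\star)$, we get $\sin x^\star=\operatorname{sign}\psi(y^\star)$. The equation $\partial_yF=0$ now gives $y^\star=\xi$, which contradicts $\psi(\xi)=0$. Thus $\psi(y^\star)=0$. As $|\psi|$ is differentiable, the derivatives of both $\psi$ and $|\psi|$ vanish at $y^\star$. So $y^\star=\xi$.

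For each gap in (15), the path therefore reaches the heights $y_I$, $y_I+|I|/3$ and $y_I+2|I|/3$, for the first time in this order. At the first height, $F=(y_I-\xi)^2/2\le2|I|^2$. Monotonicity of $F$ forces $4(1-\sin x)\le2$ at the second and $4(1+\sin x)\le2$ at the third. So $\sin x$ is alternately at least $1/2$ and at most $-1/2$ along an infinite increasing sequence of times. This is impossible for a continuous path that has a limit. ∎

**Proof of (c).** After scaling the objective, we may assume $t_{\min}=1$. We take $l=0$ and $t^{(k)}=1$, so that (4) always holds. First let $d=2$. Choose $\theta>1$ with $b<2/\theta<2-a$. Then choose $\alpha\in(1/2,1)$ with $(1-1/\theta)/\alpha>a$. Put
$$\epsilon_n=2^{-\theta n},\qquad D_n=2^{-n}/n^2,\qquad h_n=(\epsilon_n/D_n)^{1/\alpha}.$$
Then $h_n\to0$ and $\epsilon_n^a/h_n\to\infty$.

*Step 1: a convex function with many flat pieces.* Let $Y\subset[0,1]$ be the symmetric Cantor set whose $n$-th stage consists of $2^n$ intervals of length $\epsilon_n$. Then $\dim(Y\times Y)=2/\theta$. Let $Y_n$ be the set of midpoints of the intervals of stage $n$. These sets are pairwise disjoint. Let $\mu_0$ be the finite measure that gives mass $4D_n$ to each point of $Y_n$, $n\ge1$. The convex function
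$$\chi(x)=\max_{0\le z\le1}\Big\{xz-\int_0^z\mu_0([0,y])\,dy\Big\}$$
has slope $z$ on an interval of length $4D_n$ for every $z\in Y_n$. Put $H(w)=\chi(w_1)+\chi(w_2)$. For $z\in Y_n\times Y_n$, the function $H$ is affine with gradient $z$ on a square of side $4D_n$, whose center we call $o_z$. These squares have disjoint interiors.

*Step 2: an arc in each square.* We use only those $n\ge n_0$, where $n_0$ is so large that
$$h_n\le\tfrac12,\qquad\epsilon_n\le\tfrac14D_n,\qquad4\epsilon_n^2/h_n=4D_n^2h_n^{2\alpha-1}\le\tfrac14D_n^2.$$
Let $\Sigma$ be the union of the arcs $o_z+D_n\Lambda([0,1])$, $z\in Y_n\times Y_n$. It is bounded, and distinct arcs of levels $n,n'$ are at distance at least $D_n+D_{n'}$. Define $r_0$ on $\Sigma$ by
$$r_0(w)=H(w)-4\epsilon_n^2x/h_n\qquad\text{at }w=o_z+D_n\Lambda(x).$$

*Step 3: proximal steps follow the arc slowly.* Let $v\in Y\times Y$ and $n\ge n_0$. Choose $z\in Y_n\times Y_n$ with $\|v-z\|\le\epsilon_n$. Let $w$ be the point of its arc with parameter $x\le1-h_n$, and consider, for $w'\in\Sigma$,
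$$J(w')=r_0(w')-r_0(w)-\langle v,w'-w\rangle+\tfrac12\|w'-w\|^2.$$
If $w'$ lies on another arc, of level $n'$, then $\ell=\|w'-w\|\ge D_n+D_{n'}$. Convexity of $H$ gives
$$J(w')\ge-\epsilon_n\ell-\tfrac14D_{n'}^2+\tfrac12\ell^2>0.$$
If $w'$ lies on the same arc, with parameter $x+yh_n$, put $\zeta=\|w'-w\|/\epsilon_n$. By (16),
$$c_0|y|^\alpha\le\zeta\le|y|^\alpha,\qquad\big|\epsilon_n^{-2}J(w')+4y-\tfrac12\zeta^2\big|\le\zeta.$$
At $y=1$ we have $\epsilon_n^{-2}J\le-5/2$. So $J$ attains its minimum over $\Sigma$ at a point $w^+$ of the same arc. At that point, $\zeta^2/2-\zeta\ge-1/2$ gives $y\ge1/2$. Likewise, $\zeta^2/2-\zeta\ge\zeta^2/4-1$ gives $y\le\bar y:=(16/c_0^2)^{1/(2\alpha-1)}$. Starting from $x=0$, we thus obtain a chain of at least $1/(2\bar yh_n)$ steps $w\to w^+$, each longer than $c_0\epsilon_n/2$.

*Step 4: extension to a difference of convex functions.* Put $\phi_0=r_0+\frac12\|\cdot\|^2$ on $\Sigma$. For each step above, minimality says that the affine function $\phi_0(w^+)+\langle w+v,\cdot-w^+\rangle$ lies below $\phi_0$ on $\Sigma$. Let $\phi$ be the supremum of these functions over all steps, all $n\ge n_0$ and all $v\in Y\times Y$. It is convex and Lipschitz, and $\phi(w^+)=\phi_0(w^+)$ for every step. Take $R$ with $\Sigma\subset\mathbb B(0,R)$ and set
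$$r(w)=\phi(w)+[\|w\|-R]_+^2-\tfrac12\|w\|^2.$$
All tilts satisfy A1–A4, and each $w^+$ solves (3) at $w$. So each chain is the beginning of a run. The starting points and tilts are bounded and $r$ grows quadratically, so all these runs stay in one compact set $C$. For every $v\in Y\times Y$,
$$\epsilon_n^aK(v,C,c_0\epsilon_n/2)\ge\epsilon_n^a/(2\bar yh_n)\to\infty.$$

For $d>2$, apply the construction with $b-(d-2)$ in place of $b$, and add $\frac12\|w''\|^2$ to $r$ in the remaining coordinates $w''$. Use tilts in $Y\times Y\times[0,1]^{d-2}$ and start at $w''=v''$. ∎

## 5. Conclusions

We have strengthened the limit point theorem for GIST to linear convergence of the whole sequence for almost all tilts or data, with an arbitrary lower semicontinuous penalty and either line search. The exceptional sets for linear convergence, for convergence, and for complexity $O(\epsilon^{-a})$ have codimension at least $0$, $1$ and $a$, respectively, and these values are optimal. For an individual problem, condition (10) is sufficient for convergence and is strictly weaker than the KL property.

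The results concern runs that have a limit point, which coercivity guarantees. It remains to treat interpolating limit points in underdetermined least squares, where regularity can fail, and to find structural conditions under which the constant in Theorem 3 is polynomial in $d$.

## Appendix: Regular Points for the Losses in Table 1

- **Tilts.** Here $D_vg=-I$.

- **Least squares.** Here $g=X^Te/n$ with $e=Xw-y$. The Jacobian in $y$ is $-X^T/n$, which has rank $d$ when $X$ does. For $v=(X,y)$ and $h\in\mathbb R^d$, the direction $(eh^T,\,eh^Tw)$ leaves $e$ unchanged. The derivative of $g$ in this direction is $\|e\|^2h/n$. So $D_vg$ is onto when $e\ne0$.

- **Logistic loss.** Put $\phi(p)=\log(1+e^{-p})$ and $p_i=y_ix_i^Tw$. Then $\phi'<0<\phi''$ and $g=\frac1{n\lambda}\sum_i\phi'(p_i)y_ix_i$. Suppose that $h\ne0$ is orthogonal to the range of $D_vg$. Differentiating $\langle h,g\rangle$ in $x_i$ gives
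$$\phi'(p_i)y_ih+\phi''(p_i)(x_i^Th)\,w=0.$$
Hence $h=\omega w$ with $\omega\ne0$ and $w\ne0$. Substituting back gives $p_i=-\phi'(p_i)/\phi''(p_i)>0$ for every $i$. Differentiating in $\lambda$ gives $\langle h,g\rangle=0$, that is, $\sum_i\phi'(p_i)p_i=0$. Every term of this sum is negative, a contradiction.
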